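# Sharp bounds and optimal experiments for local average treatment effects of engagement under randomized withdrawal of a mobile intervention

Claude

*Autonomous unpublished manuscript*

**Abstract**: Investigators of mobile health interventions want to know how the benefit of an intervention varies with engagement. Engagement is confounded with the outcome and the exclusion restriction is implausible, so a two-arm trial leaves the answer to sensitivity parameters. In this paper, we show that these parameters can be replaced by randomizing the day on which messages stop. We allow arbitrary unmeasured confounding and direct effects, and assume that the outcome is bounded and that further messages do no harm. We derive the sharp identified set for the whole engagement–effect curve. We then show that, for any engagement process and any nondegenerate outcome, the width of the sharp bounds for a stratum is within a constant factor of the Bayes risk of a sequential test for membership in that stratum. A three-arm trial built on this test is optimal up to a constant among all experiments, however adaptive. For regular engagement processes with $N$ subjects and $T$ messages, the optimal length of a confidence interval is of order $\min(N,T)^{-1/2}$ for the effect above an engagement threshold, and $\min(N,T)^{-1/4}$ for a monotone curve at a point. In an example with 180 messages, a sensitivity parameter that a two-arm trial leaves anywhere in $[0,1]$ is confined to $[0.37,0.63]$.

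## 1. Introduction

Text message interventions provide an objective measure of engagement: the proportion $A$ of messages that a subject answers. In their analysis of the REACH diabetes trial, Spieker, Greevy, Nelson, and Mayberry [1] study the local average treatment effect $\Delta(a)$ among subjects who would engage at level $a$. This is a principal stratum effect [2]. The usual instrumental variable argument [3] does not apply, because a subject can benefit from messages without answering them. Those authors write $\Delta(a)=\Delta(1)\{\gamma+(1-\gamma)h(a)\}$ and recover the curve once the ratio $\gamma=\Delta(0)/\Delta(1)$ and the shape $h$ are supplied. Yet $\gamma$ and $h$ describe how much engagement matters, which is what one hoped to learn.

The obstacle appears to be fundamental. A subject's stratum is revealed only by delivering the intervention, and the control outcome only by withholding it. However, a response rate is revealed gradually. After a small fraction of the messages, we may know a subject's stratum quite well while having delivered little of the benefit. If the messages stop then, that subject is almost a control, and has an almost known stratum.

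We determine how much can be learned in this way, and prove that no other experiment learns more. The answer is governed by one quantity. For a stratum $B$, let
$$
\rho(B)=\min\big\{\text{mean benefit delivered before stopping}+\text{probability of misclassification}\big\},
$$
where the minimum is over rules that watch a subject's responses, stop, and guess whether the subject belongs to $B$. Up to constants, $\rho(B)$ is the width of the sharp bounds. For a stratum of non-negligible size, $\rho(B)+N^{-1/2}$ is likewise the smallest expected length of a valid confidence interval over all experiments. Both statements hold at each nondegenerate distribution, and not merely in the worst case.

Section 2 gives the notation and assumptions. Section 3 derives the sharp bounds and characterizes their width. Section 4 constructs confidence intervals, proves their optimality, and obtains explicit rates. Section 5 works out an example, and Section 6 discusses limitations and earlier work.

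## 2. Definitions, assumptions, and experiments

### 2.1 Notation

The full intervention consists of $T$ daily messages. Let $R_t\in\{0,1\}$ indicate whether a subject would answer message $t$ under the full intervention. Put
$$
H_s=(R_1,\dots,R_s),\qquad A_s=\frac1s\sum_{t\le s}R_t,\qquad H=H_T,\qquad A=A_T .
$$
Thus $A$ is the variable $A^{z=1}$ of [1]. Let $Y^s$ be the potential outcome, at a fixed follow-up time, if messages stop after day $s$. Larger outcomes are better. The assigned duration is $Z\in\{0,\dots,T\}$. An ordinary two-arm trial has $Z\in\{0,T\}$.

### 2.2 Strata and local average treatment effects

A *stratum* is an event $B$ determined by $H$, such as $\{A>\zeta\}$ or $\{A=0\}$. Define
$$
\theta(B)=\mathrm E[(Y^T-Y^0)1_B],\qquad \Delta(a)=\mathrm E[Y^T-Y^0\mid A=a],\qquad \Delta_{\rm ITT}=\mathrm E[Y^T-Y^0].
$$
The average effect in $B$ is $\theta(B)/\mathrm P(B)$. Since $\mathrm P(B)$ is identified from the full intervention arm, we work mostly with $\theta(B)$.

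### 2.3 Assumptions

1. *Sampling*: the $N$ subjects are independent and identically distributed, and do not interfere with one another.
2. *Consistency and no anticipation*: the observed data are $(Z,H_Z,Y)$, with $Y=Y^Z$.
3. *Randomization*: $\mathrm P(Z=s\mid H,Y^0,\dots,Y^T)=\pi_s$, a known function of $H_s$.
4. *Boundedness*: $0\le Y^s\le1$.
5. *Duration monotonicity*: $\mathrm P(Y^s>y\mid H)$ is nondecreasing in $s$ for every $y$.

Assumption 2 is supported by not telling subjects in advance when their messages will stop. Assumption 3 permits fixed durations as well as withdrawal based on past responses.

Assumption 5 is the substantive restriction. It is a distributional version of monotone treatment response [4], and extends the sign restriction of [1] to intermediate durations and full response histories. If instead each message may lower the conditional quantiles of the outcome by at most $\ell/T$, our results apply to $(Y^s+\ell s/T)/(1+\ell)$.

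We do not restrict the dependence between $H$ and $Y^0$, or the size of the effect among never-engagers. Under Assumption 5, the *$\gamma$-principle* of [1] says that $\Delta$ is nondecreasing. We use it only where stated.

A *model* is a distribution of $(H,Y^0,\dots,Y^T)$ satisfying Assumptions 4 and 5. A trial that randomizes among the fixed durations
$$
\mathcal S=\{0=s_0<s_1<\dots<s_K=T\}
$$
identifies exactly the distributions of $(H_s,Y^s)$ for $s\in\mathcal S$. A model is *compatible* if it reproduces these distributions. When $\mathcal S$ is not specified, we take $\mathcal S=\{0,\dots,T\}$.

### 2.4 General experiments

One could also pause and resume the messages. For each schedule $z\in\{0,1\}^T$, let $R^z$ and $Y^z$ be the potential responses and outcome. Here $R^z_t$ depends on $z$ only through $z_1,\dots,z_t$, and is zero when $z_t=0$. The schedule of $s$ ones followed by zeros yields $(H_s,Y^s)$. We call all other schedules *interrupted*, and assume nothing further about them.

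An *experiment* decides, for each subject and day, whether to send a message. It records responses and final outcomes. Each decision may depend on external randomness and on everything recorded so far for all subjects. This class includes run-in, micro-randomized, and response-adaptive trials.

**Lemma 1.** *Let $Q$ be a model with the true distribution of $H$. Then $Q$ can be extended to all schedules so that $(R^z,Y^z)$ has its true distribution for every interrupted $z$. If $Q$ is compatible, the data from every experiment have their true distribution under this extension.*

*Proof.* Group the interrupted schedules by their number $s$ of initial ones. For each group, draw the outcomes and the responses after day $s$ jointly from their true conditional distribution given $H_s$, using fresh randomness. This preserves no anticipation and gives the first claim.

A subject produces a given record along its realized schedule $z$ exactly when $(R^z,Y^z)$ takes the recorded value. The distribution of the data is therefore a product of the experimenter's decision kernels and one factor $\mathrm P(R^z=r,\,Y^z\in dy)$ per subject. For compatible $Q$, none of these factors changes. ∎

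Thus no experiment has a smaller identified set than the trial that randomizes among all durations.

## 3. Bounding local average treatment effects

### 3.1 The identified set

Fix $\mathcal S$, and let $\mathcal F_k$ be the finite $\sigma$-field generated by $H_{s_k}$. The functions
$$
S_k(y)=\mathrm P(Y^{s_k}>y\mid\mathcal F_k),\qquad g_k(y)=\mathrm E[S_{k+1}(y)\mid\mathcal F_k]-S_k(y)
$$
are identified. Assumption 5 gives $g_k\ge0$, which is testable, and $g_k$ vanishes outside $[0,1)$. For a stratum $B$, define backward in $k$
$$
L^B_K(y)=1_BS_K(y),\qquad L^B_k(y)=\sup_{x\ge y}\Big\{\mathrm E[L^B_{k+1}(x)\mid\mathcal F_k]-g_k(x)\Big\},\tag{1}
$$
and put
$$
U(B)=\mathrm E[Y^T1_B]-\int_0^1L_0^B(y)\,dy .
$$

**Theorem 1.**

*(i) Every compatible model satisfies $\mathrm P(Y^0>y,B)\ge L^B_0(y)$ for all $y$ and $B$.*

*(ii) For any nested family of strata, a single compatible model attains equality for all $y$ and all members of the family.*

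*(iii) The identified set for $\theta(B)$ is $[\Delta_{\rm ITT}-U(B^c),\,U(B)]$. A function $\Delta$ on the support of $A$ is the effect curve of a compatible model if and only if*
$$
\mathrm E[\Delta(A)]=\Delta_{\rm ITT},\qquad \mathrm E[\Delta(A)1_{\{A\in D\}}]\le U(\{A\in D\})\quad\text{for every set }D.\tag{2}
$$

The identified set under the $\gamma$-principle therefore consists of the nondecreasing solutions of (2).

*Proof.* (i) We show by backward induction that $\mathrm P(Y^{s_k}>y,B\mid\mathcal F_k)\ge L_k^B(y)$. Equality holds at $k=K$. By Assumption 5, the gain $g_k(x)$ is the sum of nonnegative gains on $B$ and on $B^c$. Hence, for $x\ge y$,
$$
\mathrm P(Y^{s_k}>y,B\mid\mathcal F_k)\ge\mathrm P(Y^{s_k}>x,B\mid\mathcal F_k)\ge\mathrm P(Y^{s_{k+1}}>x,B\mid\mathcal F_k)-g_k(x).
$$
Apply the induction hypothesis and take the supremum over $x$.

(ii) Let $\emptyset=B_0\subset\dots\subset B_J=\Omega$ be the family. Put $D_j=B_j\setminus B_{j-1}$ and $\ell^j_k=L_k^{B_j}-L_k^{B_{j-1}}$. From (1), $L_k^\emptyset=0$ and $L_k^\Omega=S_k$, so $\sum_j\ell_k^j=S_k$.

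We claim that $\ell^j_k$ is the tail function of a measure on $[0,1]$ with mass $\mathrm P(D_j\mid\mathcal F_k)$. This is clear for $k=K$. Assume it for $k+1$, fix an atom of $\mathcal F_k$, and write
$$
\bar\ell^j=\mathrm E[\ell_{k+1}^j\mid\mathcal F_k],\qquad f_j=\mathrm E[L_{k+1}^{B_j}\mid\mathcal F_k]-g_k .
$$
Then $f_j=f_{j-1}+\bar\ell^j$, where $\bar\ell^j$ is nonnegative and nonincreasing. Taking suprema over $[y,\infty)$ gives
$$
0\le\ell_k^j(y)\le\bar\ell^j(y).\tag{3}
$$
Let $y<y'$ and $d=\ell_k^j(y')$. By (3), $f_j\ge f_{j-1}+d$ on $[y,y']$. The suprema of $f_j$ and $f_{j-1}$ over $[y',\infty)$ differ by exactly $d$. Hence $\ell^j_k(y)\ge d$, and $\ell_k^j$ is nonincreasing.

Each $f_j$ is right-continuous, so $L_k^{B_j}$ is too. Also, $f_j$ vanishes on $[1,\infty)$ and equals its upper bound $\mathrm P(B_j\mid\mathcal F_k)$ on $(-\infty,0)$. This proves the claim.

Now start from the true distribution of $(H,Y^T)$ and construct the other outcomes backward. Suppose that $\mathrm P(Y^{s_{k+1}}>y,D_j\mid\mathcal F_{k+1})=\ell_{k+1}^j(y)$. On a non-null intersection of $D_j$ with an atom of $\mathcal F_k$, the variable $Y^{s_{k+1}}$ has survival function $\bar\ell^j/\mathrm P(D_j\mid\mathcal F_k)$. By (3), a quantile coupling with extra randomization defines $Y^{s_k}\le Y^{s_{k+1}}$ there, with survival function $\ell_k^j/\mathrm P(D_j\mid\mathcal F_k)$.

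Set $Y^s=Y^{s_k}$ for $s_k<s<s_{k+1}$. Assumption 5 then holds pathwise. The model is compatible because $\sum_j\ell_k^j=S_k$, and it satisfies $\mathrm P(Y^0>y,B_j)=L_0^{B_j}(y)$.

(iii) Mixtures of compatible models are compatible, since they share the distribution of $H$. The first statement now follows from (i), (ii), and $\theta(B)+\theta(B^c)=\Delta_{\rm ITT}$. Necessity of (2) follows from (i).

For sufficiency we use the greedy argument for cores of convex games [5]. Each ordering $a_1,\dots,a_J$ of the support of $A$ gives a family $B_j=\{A\in\{a_1,\dots,a_j\}\}$, and (ii) gives a compatible curve with $\theta(B_j)=U(B_j)$ for all $j$. Given a weight function $w$, order the support so that $w(a_j)$ is nonincreasing. If $\Delta$ satisfies (2), then
$$
\mathrm E[w(A)\Delta(A)]=w(a_J)\Delta_{\rm ITT}+\sum_{j<J}\{w(a_j)-w(a_{j+1})\}\,\mathrm E[\Delta(A)1_{B_j}],
$$
which is at most its value at the curve for that ordering. So no hyperplane strictly separates $\Delta$ from these finitely many compatible curves, and $\Delta$ is a mixture of them. ∎

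For a binary outcome and $0\le y<1$, recursion (1) becomes $L_k^B=\max\{0,\mathrm E[L^B_{k+1}\mid\mathcal F_k]-g_k\}$. This is the Bellman equation of an optimal stopping problem, and gives
$$
U(B)=\min_\sigma\big\{\mathrm E[Y^\sigma-Y^0]+\mathrm P(Y^T=1,\,B,\,\sigma<T)\big\},\tag{4}
$$
where $\sigma$ ranges over stopping times of the response history with values in $\mathcal S$.

### 3.2 The width of the bounds

Now take $\mathcal S=\{0,\dots,T\}$, and let $W(B)$ be the width of the identified set for $\theta(B)$.

A *rule* $(\sigma,G)$ consists of a stopping time $\sigma\le T$ and an event $G$ determined by the history up to $\sigma$. On $G$, the rule guesses that the subject belongs to $B$. Define
$$
r(\sigma,G)=\mathrm E[Y^\sigma-Y^0]+\mathrm P(G\,\triangle\,B),\qquad \rho(B)=\min_{\sigma,G}r(\sigma,G).
$$
Let $b_s=\mathrm E[Y^{s+1}-Y^s\mid H_s]$, so that $\mathrm E[Y^\sigma-Y^0]=\mathrm E\sum_{s<\sigma}b_s$. Then $\rho(B)$ is the Bayes risk of a sequential test [6] in which the cost of an observation is the benefit of the message that elicits it.

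A lower bound on $W(B)$ requires some variation in the outcome, since a constant $Y^0$ would identify every effect. We call the observed distribution *$\lambda$-nondegenerate*, for $\lambda\in(0,1)$, if there are $0\le y_0<y_1\le1$ and a measure $\nu$ such that:

- (N1) $\mathrm P(Y^s\in\cdot\mid H_s)\ge\nu$ for all $s$, with $\nu([y_0+\lambda,y_1])\ge\lambda$ and $\mathrm P(Y^0\le y_0)\ge\lambda$;
- (N2) $g_s(x)\ge\lambda b_s$ for all $s<T$ and $x\in[y_0,y_1)$.

Condition (N1) asks the outcome distributions to overlap. Since $b_s=\int g_s$, condition (N2) asks a share of each message's benefit to be spread over the region of overlap. A binary outcome satisfies both whenever $\lambda\le\mathrm P(Y^s=1\mid H_s)\le1-\lambda$: take $y_0=0$, $y_1=1$, and $\nu$ a mass $\lambda$ at one. Neither condition restricts the distribution of $H$.

**Theorem 2.** *For every stratum, $W(B)\le\rho(B)$. Under $\lambda$-nondegeneracy,*
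$$
\lambda^2\rho(B)\le W(B)\le\rho(B).
$$

*Proof.* Given a rule, define the identified quantities
$$
\begin{aligned}
\Psi^-&=\mathrm E[(Y^T-Y^\sigma)1_G]-\mathrm P(G\setminus B),\\
\Psi^+&=\mathrm E[(Y^T-Y^\sigma)1_G]+\mathrm P(B\setminus G)+\mathrm E[Y^\sigma-Y^0].
\end{aligned}
$$
The means $m_s=\mathrm E[Y^s\mid H]$ lie in $[0,1]$ and are nondecreasing in $s$. Since $\theta(B)=\mathrm E[(m_T-m_\sigma)1_B]+\mathrm E[(m_\sigma-m_0)1_B]$, we obtain
$$
\Psi^-\le\theta(B)\le\Psi^+,\qquad\Psi^+-\Psi^-=r(\sigma,G).\tag{5}
$$
This proves the upper bound.

For the lower bound, Theorem 1 gives
$$
W(B)=\int_0^1\{S_0(y)-L_0^B(y)-L_0^{B^c}(y)\}\,dy,
$$
with a nonnegative integrand. It suffices to show that the integrand is at least $\lambda\rho(B)$ for $y\in[y_0,y_0+\lambda)$. Fix such a $y$.

Unrolling (1) on the finite tree of histories gives $L_0^B(y)=\sup_xJ_B(x)$, where
$$
J_B(x)=\mathrm E\Big[1_BS_T(x_{T-1})-\sum_{k<T}g_k(x_k)\Big].
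$$
The supremum is over paths $y\le x_0\le\dots\le x_{T-1}\le1$ with $x_k$ determined by $H_k$.

Take any path $x$ for $B$ and any path $x'$ for $B^c$. We will turn this pair into a rule. For $0\le k<T$, let $u_k=\min(x_k,x_k')$ and $v_k=\max(x_k,x_k')$. Put $u_{-1}=y$, and let $u_T$ equal $x_{T-1}$ on $B$ and $x'_{T-1}$ on $B^c$. Then $u$ is nondecreasing, and
$$
J_B(x)+J_{B^c}(x')=\mathrm E\Big[S_T(u_T)-\sum_{k<T}g_k(u_k)-\sum_{k<T}g_k(v_k)\Big].
$$
Substitute $\mathrm E[g_k(u_k)]=\mathrm E[S_{k+1}(u_k)-S_k(u_k)]$, regroup, and use (N1):
$$
\begin{aligned}
S_0(y)-J_B(x)-J_{B^c}(x')&=\mathrm E\sum_{k<T}g_k(v_k)+\mathrm E\sum_{k=0}^T\{S_k(u_{k-1})-S_k(u_k)\}\\
&\ge\mathrm E\sum_{k<T}g_k(v_k)+\mathrm E\,\nu((y,u_T]).
\end{aligned}\tag{6}
$$

Let $\sigma$ be the first $k<T$ with $v_k\ge y_1$, or $T$ if there is none. When $\sigma<T$, guess $B$ if $x_\sigma<y_1$, and guess $B^c$ otherwise. When $\sigma=T$, membership is known and we guess correctly.

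Before $\sigma$ we have $v_k\in[y_0,y_1)$. By (N2), the first term on the right of (6) is therefore at least $\lambda\,\mathrm E[Y^\sigma-Y^0]$.

A wrong guess on $B$ requires $x_\sigma\ge y_1$, and a wrong guess on $B^c$ requires $x'_\sigma\ge y_1$. In both cases $u_T\ge y_1$. By (N1), the second term is at least $\lambda\,\mathrm P(G\,\triangle\,B)$.

Thus (6) is at least $\lambda\rho(B)$. Taking suprema over $x$ and $x'$ finishes the proof. ∎

When the messages have comparable benefits, the order of the width depends only on the response process. It can then be assessed from an existing two-arm trial.

**Corollary 1.** *Assume $\lambda$-nondegeneracy and $\lambda/T\le b_s\le1/(\lambda T)$. Let $\rho_0(B)=\min\{\mathrm E[\sigma]/T+\mathrm P(G\,\triangle\,B)\}$, the minimum being over rules.*

*(i) We have $\lambda^3\rho_0(B)\le W(B)\le\rho_0(B)/\lambda$.*

*(ii) The durations $0,1,2,4,\dots,T$ give width at most $2\rho_0(B)/\lambda$ for every stratum simultaneously.*

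*(iii) Along a sequence of problems with $\lambda$ fixed and $T\to\infty$, we have $W(B)\to0$ if and only if membership in $B$ can be predicted with vanishing error probability from the first $o(T)$ responses.*

*Proof.* Part (i) follows from $\lambda\rho_0\le\rho\le\rho_0/\lambda$. For (ii), round $\sigma$ up to the next available duration, which at most doubles it, and apply (5). In (iii), sufficiency follows by taking $\sigma$ constant. For necessity, truncate a rule attaining $\rho_0$ at day $\lceil T\sqrt{\rho_0}\rceil$. By Markov's inequality, this adds at most $\sqrt{\rho_0}$ to its error probability. ∎

## 4. Estimation and inference

### 4.1 An optimal three-arm trial

Fix a rule and a design in which $\pi_0$, $\pi_\sigma$, and $\pi_T$ are at least $\pi_{\min}>0$. For $\tau\in\{0,\sigma,T\}$, put $w_\tau=1_{\{Z=\tau\}}/\pi_\tau$. The variables
$$
\psi^-=w_T(Y1_G-1_{G\setminus B})-w_\sigma Y1_G,\qquad
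\psi^+=w_T(Y1_G+1_{B\setminus G})+w_\sigma Y1_{G^c}-w_0Y
$$
are observed, because $G$ is known when $Z\ge\sigma$ and $B$ is known when $Z=T$. For $N\ge2$, let $\bar\psi^\pm$ and $\hat v^\pm$ be their sample means and sample variances. Our confidence limits are
$$
\hat\theta^\pm=\bar\psi^\pm\pm\left\{\sqrt{\frac{2\hat v^\pm\log(4/\alpha)}N}+\frac{14\log(4/\alpha)}{\pi_{\min}(N-1)}\right\}.
$$
Throughout, $\alpha\le1/4$, and $C_\alpha$ denotes a constant depending only on $\alpha$.

**Lemma 2.** *Under Assumptions 1–5, $[\hat\theta^-,\hat\theta^+]$ contains $\theta(B)$ with probability at least $1-\alpha$. With $V=\mathrm E[\pi_0^{-1}+\pi_\sigma^{-1}+\pi_T^{-1}]$,*
$$
\mathrm E|\hat\theta^\pm-\Psi^\pm|\le C_\alpha\Big\{\sqrt{V/N}+\frac1{\pi_{\min}N}\Big\}.
$$

*Proof.* By Assumptions 2 and 3, $\mathrm E[\psi^\pm]=\Psi^\pm$. Also $|\psi^\pm|\le w_0+w_\sigma+w_T\le3/\pi_{\min}$, and $\mathrm E[(\psi^\pm)^2]\le3V$.

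We use the empirical Bernstein inequality [7, Theorem 4]. For i.i.d. variables in an interval of length $d$, with sample variance $\hat v$, the mean exceeds the sample mean by more than
$$
\sqrt{2\hat v\log(2/\epsilon)/N}+7d\log(2/\epsilon)/\{3(N-1)\}
$$
with probability at most $\epsilon$. Apply this to $\psi^+$ and $-\psi^-$, with $d=6/\pi_{\min}$ and $\epsilon=\alpha/2$. Coverage follows from (5). The error bound follows from Jensen's inequality, since $\mathrm E[\hat v^\pm]=\mathrm{Var}(\psi^\pm)\le3V$. ∎

Our lower bounds rest on the following version of the standard two-point argument.

**Lemma 3.** *Let $Q$ be compatible. Let $Q'$ be a model that reproduces the distribution of $(H_s,Y^s)$ for $s\ge1$, and whose distribution of $Y^0$ has density within $1\pm1/(2\sqrt N)$ relative to the true one. Suppose a parameter differs by $d$ between $Q$ and $Q'$. In any experiment, an interval with coverage $1-\alpha$ under all extensions of $Q$ and $Q'$ has true expected length at least $d/5$.*

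*Proof.* Extend both models by Lemma 1. Under $Q$ the data have their true distribution. The likelihood ratio of $Q'$ to $Q$ has one factor for each subject who receives no messages. Such a subject reveals nothing before the outcome. So each factor has conditional mean one given the past, and lies within $1/(2\sqrt N)$ of one.

The second moment of the ratio is thus at most $\{1+1/(4N)\}^N\le e^{1/4}$. The total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<0.27$. Hence the interval contains both parameter values with true probability at least $1-2\alpha-0.27>1/5$. ∎

Call an interval *valid* if it has coverage $1-\alpha$ under every model and every extension to interrupted schedules. The *three-arm trial* for a rule assigns each subject, with equal probabilities, to control, to the full intervention, or to withdrawal at time $\sigma$.

**Theorem 3.**

*(i) For every rule, the three-arm trial yields a valid interval for $\theta(B)$ with expected length at most $r(\sigma,G)+C_\alpha N^{-1/2}$. For an optimal rule, this bound is $\rho(B)+C_\alpha N^{-1/2}$.*

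*(ii) At every $\lambda$-nondegenerate distribution, every valid interval from every experiment has expected length at least*
$$
\frac{\lambda^3}{20}\big\{\rho(B)+\mathrm P(B)N^{-1/2}\big\}.
$$

*Proof.* Part (i) follows from (5) and Lemma 2, with $\pi_{\min}=1/3$ and $V\le9$.

For (ii), first apply Lemma 3 to compatible models attaining the two ends of the identified set. By Theorem 2, the expected length is at least $\lambda^2\rho(B)/5$.

Next take $x\equiv1$ in (6). Then $J_B(x)=0$ and $u_T=1$ on $B$. Hence $S_0(y)-L_0^{B^c}(y)\ge\lambda\mathrm P(B)$ for $y\in[y_0,y_0+\lambda)$. By Theorem 1(ii), some compatible $Q$ has $Q(Y^0>y,B)\ge\lambda\mathrm P(B)$ for all these $y$.

Form $Q'$ from $Q$ by replacing $Y^0$, with probability $\eta=1/(2\sqrt N)$, by $\min(Y^0,\tilde Y)$. Here $\tilde Y$ is an independent draw from the distribution of $Y^0$. Lowering $Y^0$ preserves Assumption 5. The distribution of the minimum has relative density at most two, so $Q'$ satisfies the condition of Lemma 3. The parameter $\theta(B)$ increases by
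$$
\eta\int_0^1\mathrm P(\tilde Y\le y)\,Q(Y^0>y,B)\,dy\ge\eta\lambda^3\mathrm P(B).
$$
The expected length is therefore also at least $\lambda^3\mathrm P(B)/(10\sqrt N)$. Average the two lower bounds. ∎

The optimal rule depends on the observed distribution. A poorly chosen rule lengthens the interval but does not affect its coverage. We next give a design and rules that require no estimation.

### 4.2 Characterizing effect heterogeneity

Call a model *regular*, with constant $C_0$, if for all relevant $s$:

- (R1) $b_s\le C_0/T$;
- (R2) $\mathrm E[(A_s-A)^4\mid A]\le C_0/s^2$;
- (R3) $\mathrm P(A=a)\le C_0/T$ for $0<a<1$;
- (R4) $\mathrm P(A_s\in\{0,1\},\,A_s\ne A)\le C_0/s$.

All four conditions concern identified quantities. Conditions (R2)–(R4) hold, for example, when responses are independent given a latent response probability whose distribution has a bounded density on $(0,1)$ and arbitrary atoms at the endpoints. In that case (R3) and (R4) are beta integrals, and (R2) follows from Hoeffding's inequality for sampling without replacement [8]. No restriction is placed on how the realized responses relate to $Y^0$.

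Fix $\delta\in(0,1/4)$ and let $M=\min(N,T)$. In the rest of Section 4, $M$ exceeds a constant depending on $\delta$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $C_0$, $\delta$, and $\alpha$.

The *doubling design* uses the fixed durations
$$
s_0=0,\qquad s_1=\lceil T/\sqrt M\rceil,\qquad s_{k+1}=\min(2s_k,T),
$$
ending at $s_K=T$. It gives probability $1/4$ to each of $0$, $s_1$, and $T$. The remaining $1/4$ is shared equally among the other durations, of which there are at most $\frac12\log_2M$.

**Theorem 4.** *The doubling design yields confidence intervals with the following expected lengths at regular models.*

*(i) For $\theta(B)$, where $B$ is $\{A=0\}$, $\{A=1\}$, or $\{A>\zeta\}$ with $\zeta\in[\delta,1-\delta]$, the length is $\lesssim M^{-1/2}$.*

*(ii) For $\Delta(0)$, $\Delta(1)$, and $\gamma$, the length is $\lesssim M^{-1/2}$, provided that $\mathrm P(A=0)$, $\mathrm P(A=1)$, and $\Delta(1)$ are at least $1/C_0$.*

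*(iii) For $\Delta(a)$ at a support point $a\in[2\delta,1-2\delta]$, the length is $\lesssim M^{-1/4}$, provided that $\Delta$ is $C_0$-Lipschitz and $\mathrm P(A=j/T)\ge1/(C_0T)$ for $j=0,\dots,T$.*

*Coverage requires only Assumptions 1–5, together with the $\gamma$-principle for $\gamma$ and for (iii).*

*Proof.* (i) Let $B=\{A>\zeta\}$. For $1\le k<K$, put $\varepsilon_k=(T/s_k^3)^{1/4}$. Since $\sqrt T\le s_k\le T$, we have $T^{-1/2}\le\varepsilon_k\le T^{-1/8}$. Stop at the first such $s_k$ with $|A_{s_k}-\zeta|>\varepsilon_k$, and guess $B$ if $A_{s_k}>\zeta$. If this never happens, continue to $T$.

Define
$$
\mathcal E_k=\big\{|A_{s_k}-A|\ge(\varepsilon_k+|A-\zeta|)/3\big\}.
$$
By (R3),
$$
\mathrm E[(\varepsilon_k+|A-\zeta|)^{-4}]\le\delta^{-4}+\frac{2C_0}T\sum_{j\ge0}(\varepsilon_k+j/T)^{-4}\lesssim\varepsilon_k^{-3}.
$$
Markov's inequality conditional on $A$, with (R2), now gives
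$$
\mathrm P(\mathcal E_k)\lesssim s_k^{-2}\varepsilon_k^{-3}=s_k\varepsilon_k/T=s_k^{1/4}T^{-3/4}.
$$

A wrong guess at $s_k$ implies $\mathcal E_k$. Continuing past $s_k$ implies either $\mathcal E_k$ or $|A-\zeta|\le2\varepsilon_k$. The latter event has probability $\lesssim\varepsilon_k$, by (R3) if $2\varepsilon_k<\delta$ and trivially otherwise. Thus $\mathrm P(\sigma>s_k)\lesssim\varepsilon_k$. Using (R1) and summing a geometric series,
$$
r(\sigma,G)\le\frac{C_0}T\Big\{s_1+\sum_ks_k\mathrm P(\sigma>s_k)\Big\}+\sum_k\mathrm P(\mathcal E_k)\lesssim\frac{s_1}T+\sum_k\frac{s_k^{1/4}}{T^{3/4}}\lesssim M^{-1/2}.
$$
Moreover, $1/\pi_{\min}\lesssim\log M$ and $V\lesssim1+\varepsilon_1\log M\lesssim1$. Lemma 2 and (5) give
$$
\mathrm E|\hat\theta^\pm-\theta(B)|\lesssim M^{-1/2}.\tag{7}
$$

For $B=\{A=0\}$, take $\sigma=s_1$ and $G=\{A_{s_1}=0\}$. By (R1) and (R4), $r\le C_0(s_1/T+1/s_1)\lesssim M^{-1/2}$, so (7) holds again. The case $\{A=1\}$ is the same.

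(ii) Applying the Bernstein inequality to $w_T1_B$ gives confidence limits for $\mathrm P(B)$ with expected error $\lesssim N^{-1/2}$. We combine limits by Bonferroni's inequality. For a ratio known to lie in $[0,1]$, we divide the appropriate limits and clip to $[0,1]$, reporting the trivial limit if the denominator is not positive.

Suppose $0\le u\le v$, and both are known to within $e$. The clipped ratio is then within $4e/v$ of $u/v$, by direct calculation if $e\le v/2$ and trivially otherwise. Apply this with (7), first to $\theta(B)/\mathrm P(B)$ and then to $\Delta(0)/\Delta(1)$.

(iii) Let $\omega=\delta M^{-1/4}$. By the $\gamma$-principle, $\Delta(a)$ lies between the average effects in $\{a-\omega<A\le a\}$ and $\{a<A\le a+\omega\}$. Report a lower limit for the first and an upper limit for the second.

Each window is a difference of two threshold strata and has probability $\gtrsim\omega$. By (7) and the ratio bound, each limit has expected error $\lesssim M^{-1/2}/\omega$. The two averages differ by at most $2C_0\omega$. The total is $\lesssim M^{-1/4}$. ∎

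### 4.3 Optimality of the rates

We prove matching lower bounds at a *reference model* patterned on the simulations in [1]. The latent response probability equals zero or one with probability $1/4$ each, and is otherwise uniform. Given this probability, the responses are independent. The outcome is binary, with
$$
p_s=\mathrm P(Y^s=1\mid H)=\frac14+\frac{s+R_1+\dots+R_s}{4T}.
$$
Then $\Delta(a)=(1+a)/4$, $\gamma=1/2$, and $\mathrm P(A=a)=1/\{2(T+1)\}$ at interior grid points. All conditions of Theorem 4 hold with an absolute constant $C_0$.

Theorem 2 does not suffice here, because we want lower bounds that persist under the $\gamma$-principle. The next lemma lets us move the effect curve smoothly without changing what is observed.

**Lemma 4.** *In the reference model, there are $s_*\ge1$ and $\kappa>0$, depending only on $\delta$, with the following property. Let $s_*\le s\le T/2$. Let $F$ be $\kappa$-Lipschitz, vanish outside $[\delta/2,1-\delta/2]$, and satisfy $|F|\le\kappa/\sqrt s$. Then some function $X$ of $H$ satisfies*
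$$
|X|\le1,\qquad\mathrm E[X\mid H_s]=0,\qquad\mathrm E[X1_{\{A=a\}}]=F(a)-F(a+1/T)
$$
*at every grid point $a$.*

*Proof.* The tents $(1-|\sqrt s\,x-i|)_+$, $i\in\mathbb Z$, sum to one. Let $F_i$ be the product of $F$ with the $i$th tent, and discard those that vanish identically. Each $F_i$ is $2\kappa$-Lipschitz.

Put $f_i(a)=F_i(a)-F_i(a+1/T)$. Then $|f_i|\le2\kappa/T$, and $f_i$ sums to zero over the grid. If $f_i(a)\ne0$, then $|a-i/\sqrt s|<2/\sqrt s$. So at most four indices contribute at any $a$.

Let $I_i=\{|A_s-i/\sqrt s|\le1/\sqrt s\}$. For $s_*$ large, this event consists of at least $\sqrt s$ values of $A_s$, all interior. Hence $\mathrm P(I_i)\ge1/(4\sqrt s)$.

Suppose that $I_i$ occurs and $f_i(a)\ne0$, and write $j=sA_s$. Then $a\in[\delta/4,1-\delta/4]$ and $|j-sa|\le3\sqrt s\le3\sqrt{T-s}$. With $\mathrm{Bin}$ denoting binomial probabilities, exchangeability and Bayes' rule give
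$$
q(a):=\mathrm P(A=a\mid H_s)=\frac{s+1}{T+1}\cdot\frac{\mathrm{Bin}(j;s,a)\,\mathrm{Bin}(Ta-j;T-s,a)}{\mathrm{Bin}(Ta;T,a)}\gtrsim\frac{\sqrt s}T .
$$
The last step uses Stirling's formula: $\mathrm{Bin}(l;n,a)$ is of exact order $n^{-1/2}$, uniformly over these $a$, large $n$, and $|l-na|\le3\sqrt n$.

Define
$$
X=\sum_i\frac{1_{I_i}\,f_i(A)}{\mathrm P(I_i)\,q(A)} .
$$
The preceding bounds give $|X|\lesssim\kappa$, so $|X|\le1$ for small $\kappa$. Also $\mathrm E[X1_{\{A=a\}}\mid H_s]=\sum_i1_{I_i}f_i(a)/\mathrm P(I_i)$. Summing over $a$ gives the second property, and taking expectations gives the third. ∎

**Theorem 5.** *Let $\zeta$ and $a$ be as in Theorem 4. The following statements hold at the reference model, even when attention is restricted to models satisfying the $\gamma$-principle.*

*(i) In every experiment, a valid interval has expected length $\gtrsim M^{-1/2}$ for $\theta(\{A>\zeta\})$, and $\gtrsim M^{-1/4}$ for $\Delta(a)$.*

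*(ii) In a trial using the durations $0$, $T$, and $m$ other fixed durations, the identified set for $\theta(\{A>\zeta\})$ has width $\gtrsim T^{-(2^m-1)/(2^{m+1}-1)}$.*

*Proof.* Take $X$ from Lemma 4 and an integer $1\le s'\le T$. Replace $p_t$ by
$$
p_t'=p_t-X\,\frac{(s'-t)_+}{4T}.\tag{8}
$$
These probabilities lie in $[0,1]$ and are nondecreasing in $t$, so they define a model. The distribution of $(H_t,Y^t)$ is unchanged for $t\le s$ and for $t\ge s'$.

The value of $\theta(\{A>\zeta\})$ changes by $s'F(\zeta^+)/(4T)$, where $\zeta^+$ is the first grid point above $\zeta$. At a grid point $x$, the curve changes by
$$
\frac{s'(T+1)}{2T}\{F(x)-F(x+1/T)\}.
$$
Consecutive values of this change differ by at most $\sup|F''|/T$. The reference curve rises by $1/(4T)$ per step, so the $\gamma$-principle is preserved if $|F''|\le1/4$.

Fix a smooth $\phi$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. For a small enough constant $\kappa'$, both
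$$
F_1(x)=\frac{\kappa'}{\sqrt s}\,\phi\Big(\frac{2(x-\zeta)}\delta\Big),\qquad
F_2(x)=\kappa'\omega\,(x-a)\,\phi\Big(\frac{x-a}\omega\Big),\quad\omega=\delta T^{-1/4},
$$
meet all the conditions on $F$.

(i) Take $s=s'=\lfloor T/2\rfloor$, so that (8) is compatible. The choice $F_1$ changes $\theta(\{A>\zeta\})$ by $\gtrsim T^{-1/2}$, and $F_2$ changes $\Delta(a)$ by $\gtrsim T^{-1/4}$. Lemma 3 settles the case $T\le N$.

If $N<T$, return to the reference model and lower only $p_0$, by an amount $\eta(A)$. For the stratum, use $\eta\equiv1/(8\sqrt N)$. For the point, use $\eta(x)=(\omega'-|x-a|)_+/4$ with $\omega'=\delta N^{-1/4}$, for which $\mathrm E[\eta(A)]\le\omega'^2/2\le1/(8\sqrt N)$.

Both functions are $1/4$-Lipschitz, so the $\gamma$-principle is preserved. Since $p_0=1/4$, the density condition of Lemma 3 holds. The parameters change by $\gtrsim N^{-1/2}$ and $\gtrsim N^{-1/4}$, respectively.

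(ii) Let $0=s_0<\dots<s_{m+1}=T$ be the durations, and $W_m$ the width. For each $s_k\le T/2$, use (8) with $F_1$, $s=\max(s_k,s_*)$, and $s'=s_{k+1}$. No arm's distribution changes. Hence
$$
s_{k+1}\le u\sqrt{\max(s_k,1)},
$$
where $u$ is a constant multiple of $TW_m$. In particular, $1\le s_1\le u$. By induction, $s_k\le u^{2-2^{1-k}}$ up to and including the first $k$ with $s_k>T/2$. That index is at most $m+1$, so $u^{2-2^{-m}}>T/2$. Rearranging gives the claim. ∎

Thus two arms leave a width of constant order, and one additional fixed duration cannot do better than $T^{-1/3}$. Reaching $T^{-1/2}$ takes at least of order $\log\log T$ fixed durations, whereas a single sequentially stopped arm suffices. The recursion behind these exponents is familiar from batched bandit problems [9].

## 5. Numerical illustration

We evaluate the sharp bounds in the reference model with $T=180$, corresponding to the six months of daily messages in REACH. These are population calculations, and use no data from that trial.

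Let $n_s$ be the probability that the first $s$ responses are all zero, which by symmetry is also the probability that they are all one. Then $n_0=1$, and $n_s=1/4+1/\{2(s+1)\}$ for $s\ge1$.

Let $B=\{A=a\}$ with $a\in\{0,1\}$. In (4), it is optimal to stop once a response differs from $a$. Stopping only then gives
$$
U(\{A=0\})=\frac1{4T}\Big(\sum_{s<T}n_s+1-n_T\Big),\qquad U(\{A=1\})=\frac1{4T}\sum_{s<T}(n_s+n_{s+1}).
$$
These values are about $0.068$ and $0.133$. Stopping earlier would cost at least $\mathrm E[Y^T1_B]$, which is about $0.126$ and $0.190$, so the displayed values are the minima.

For $B^c$, it never pays to stop after a response has differed from $a$. The only choice is the day on which to stop a subject whose responses have all equalled $a$. The sharp lower bound on $\Delta(a)$ is therefore
$$
\frac{2+a}4-\min_{0\le s\le T}\Big\{\frac14+\frac{(1+a)s}{4T}\Big\}\frac{n_s}{n_T}.
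$$
The minimum occurs at $s=18$ for $a=0$, and at $s=12$ for $a=1$.

**Table 1.** Bounds in the reference model with $T=180$, rounded outward. The first two rows are sharp under Assumptions 1–5. The last row adds the $\gamma$-principle, and its final entry is the outer bound obtained by division.

| Parameter | True value | Two-arm trial | Randomized withdrawal |
|---|---|---|---|
| $\Delta(0)$ | 0.25 | [0, 0.50] | [0.199, 0.269] |
| $\Delta(1)$ | 0.50 | [0, 0.75] | [0.426, 0.525] |
| $\gamma$ | 0.50 | [0, 1] | [0.37, 0.63] |

With two arms, every $\gamma\in[0,1]$ is possible. Indeed, the curve $\frac34\{\gamma+(1-\gamma)a\}/(1+\gamma)$ has the correct mean $3/8$, and lies between zero and $\mathrm P(Y^T=1\mid A=a)$. Randomized withdrawal rules out both the exclusion restriction ($\gamma=0$) and a homogeneous effect ($\gamma=1$), without specifying $h$.

## 6. Discussion

We have shown that the uncertainty about effects within engagement strata is governed by how quickly the strata reveal themselves, relative to how quickly the intervention acts. When engagement is revealed early, the sensitivity parameters of a two-arm analysis can be estimated. When it is not, as with unpredictable disengagement midway through a study, Corollary 1 and Lemma 1 show that no message schedule removes the uncertainty.

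There are several limitations. The method requires additional arms, so its gains are not available for a completed two-arm trial. Assumption 5 is only partly testable. Optimality is relative to the stated assumptions and measurements, and further information, such as predictive covariates or the absence of carryover across a pause, could help. The rates are optimal for threshold strata and interior points, but we do not claim that the rate for $\gamma$ is optimal in $T$. Finally, as in [1], $\Delta$ compares effects across strata and is not the effect of making a given subject engage more.

Earlier nonparametric bounds for latent strata are based on trimming [10, 11] or, for a continuum of strata, on the convex order [12, 13]. They do not exploit the gradual revelation of a stratum. Narrower conclusions have come from principal ignorability [14], auxiliary variables [15], parametric or hidden Markov models [16, 17], and further sensitivity analyses [18, 19]. The idea of changing the design to learn about principal strata appears in the work of Follmann [20] and of Mattei and Mealli [21]. Behaghel et al. [22] tighten trimming bounds using the number of attempts needed to reach a respondent.

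On the mathematical side, one step of recursion (1) is a mirror image of the extremal submeasure construction of Nutz and Wang [23, Lemmas 3.1 and 3.2]. Theorem 1 carries that construction through a tree of histories. Shahn [24] uses backward induction to obtain sharp bounds for a different longitudinal estimand. For binary outcomes, our compatible models are related to random times with a prescribed conditional survival process [25]. To our knowledge, the bounds under randomized withdrawal, their comparison with a sequential Bayes risk, and the optimality results over all experiments are new.
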